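# Limits of Regression on Horizontally Merged Differentially Private Synthetic Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Suppose that many parties, each holding n records, release ϵ-differentially private synthetic tables, and that an analyst fits an ordinary regression to their union. We ask how accurate the fit can become as parties are added, if the synthesizer is chosen in the best possible way. For least squares with one predictor we find the limiting error exactly, for every n and ϵ: it is the reciprocal of a Chebyshev polynomial of degree n. In any dimension and for ϵ ≤ 1, error α requires parties of size Θ(√κ log(1/α)), where κ is the condition number. This size does not depend on the budget or the dimension. We also determine the asymptotic variance needed to reach a given bias, up to polynomial factors and a constant in the exponent. It can be exponential in κ/n. Finally, we prove that on a finite record domain no nonconstant continuous M-estimator is consistent on merged data, whatever the synthesizer, party size and budget.**

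***Index Terms*—data synthesis, differential privacy, horizontally merged, regression, bias, Chebyshev polynomial, M-estimation**

## I. Introduction

### A. Background and Motivation

Su and Liu [1] study a simple way to share data under differential privacy (DP) [2]. Each party publishes a private synthetic table. The tables are stacked into horizontally merged multi-party (HOMM) data, which the analyst treats as real. Any number of parties can join at no extra privacy cost, and the authors recommend the scheme particularly for large groups of small parties.

Their error bounds concern one synthesizer, the perturbed histogram, and contain a binning term that does not shrink as parties are added. A better synthesizer might have no such term. This raises the question we study: *can the number of parties make up for their size?*

It can in two neighboring settings. Merged raw data give consistent least squares with one record per party. So do summed noisy sufficient statistics, which are private but are not tables of records.

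### B. Our Approach and Contributions

For merged private tables the answer is no, and we quantify the failure.

- Theorem 1 gives the smallest limiting error of least squares over all synthesizers. It is exact for one predictor. In any dimension it is exact up to replacing κ by a number between e^{−ϵ}κ and κ.
- Theorem 2 gives the variance that must be accepted to reach a prescribed bias.
- Corollaries 1–3 treat full-rank designs, Box-kernel regression and logistic regression.
- Theorem 3 shows that every nonconstant continuous M-estimator has a nonzero limiting error.

The starting point is that the expected synthetic table is a polynomial of degree n in the population. Since a table is a nonnegative measure, DP limits how fast that polynomial can change.

### C. Related Work

Prediger et al. [3] show empirically that pooling private synthetic data improves regression estimates. Lin et al. [4] obtain valid inference from binned private data through a bias-corrected estimator. Our analyst applies no correction. Bias and error caused by nonnegativity are known for counts [5, 6].

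The closest lower bounds are those of Kamath et al. [7]. They prove a bias–variance tradeoff for private means, and combine analyticity with group privacy to exclude unbiased pure-DP estimation of a Gaussian mean. We use the same two ingredients. Their obstruction comes from unbounded data. Our data are bounded, and our estimator is a ratio whose numerator and denominator are both chosen by the synthesizer. That freedom matters: without privacy, data-dependent weights remove the bias of distributed matrix inversion [8].

Several of our tools are borrowed:

- Chebyshev iteration [9];
- unbiased estimation of matrix polynomials by products of independent samples [10];
- unbiased one-bit randomization [11];
- three-circle arguments for bias–variance tradeoffs, used in population recovery [12].

We know of no earlier result on the best limiting error of regression on merged synthetic data, and of no analogue of Theorem 3.

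## II. Preliminaries

### A. Definitions

**Definition 1 (private synthesizer).** A synthesizer M maps n records to a random finite table, which may be empty. It is ϵ-DP if replacing one input record changes the probability of every event by a factor of at most $e^\epsilon$.

Throughout, $0<\epsilon<\infty$ and $c=e^\epsilon-1$. Norms are Euclidean or spectral, $\preceq$ is the positive semidefinite order, and $A^+$ is the pseudoinverse. We write $T_n,U_n$ for the Chebyshev polynomials of the first and second kind. For $\kappa>1$ let

$$F_n(\kappa)=\frac1{T_n\left(\frac{\kappa+1}{\kappa-1}\right)}=\frac1{\cosh\left(2n\operatorname{artanh}\kappa^{-1/2}\right)}.$$

Chebyshev's extremal property [13] states that, for $0<a<b$ and every real polynomial $\rho$ of degree at most n,

$$\max_{[a,b]}|\rho|\ \ge\ F_n(b/a)\,|\rho(0)|. \tag{1}$$

Equality holds for $T_n$ transplanted affinely to $[a,b]$. Scaled so that $\rho(0)=1$, this polynomial is the *Chebyshev residual* of $[a,b]$.

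### B. Problem Setting

There are g parties. Each holds n independent records from a population P and runs M independently. Our lower bounds also cover parties whose sizes (at most n), budgets (at most ϵ) and synthesizers are drawn from a common law, because such a mixture is itself an ϵ-DP synthesizer.

For least squares, a record is $(x,y)\in\mathbb R^p\times\mathbb R$ with $\|x\|\le1$ and $|y|\le1$. Put $\Sigma=\mathbb E\,xx^T$ and $\beta=\Sigma^+\mathbb E\,xy$. Fix $0<\lambda<\Lambda\le1$ and $\kappa=\Lambda/\lambda$. Let $\mathcal P$ be the set of populations for which $\|\beta\|\le1$ and all nonzero eigenvalues of Σ lie in $[\lambda,\Lambda]$.

Synthetic records $(\tilde x,\tilde y)$ may be arbitrary points of $\mathbb R^p\times\mathbb R$. A table enters the regression through $A=\sum\tilde x\tilde x^T$ and $b=\sum\tilde x\tilde y$. We assume these are integrable and write $A(P),b(P)$ for their means. Least squares on the merged table gives

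$$\tilde\beta_g=\Big(\sum_{i=1}^gA^{(i)}\Big)^+\sum_{i=1}^gb^{(i)}.$$

Almost surely every $\tilde x$ lies in the range of $A(P)$. The law of large numbers on that range gives

$$\tilde\beta_g\to\beta_M=A(P)^+b(P)\quad\text{a.s.},\qquad A(P)\beta_M=b(P).$$

Define $V_M(P)=\mathbb E\|A(P)^+(b-A\beta_M)\|^2$. When this is finite, $\sqrt g(\tilde\beta_g-\beta_M)$ is asymptotically normal with total variance $V_M(P)$. We measure a synthesizer by

$$\mathrm{Bias}(M)=\sup_{P\in\mathcal P}\|\beta_M-\beta\|,\qquad V(M)=\sup_{P\in\mathcal P}V_M(P).$$

The first quantity is the error that no number of parties can remove.

## III. Theoretical Analysis

### A. Linear Regression: The Limiting Error

**Theorem 1 (error floor of least squares).** *Let $\kappa_\epsilon=1+\dfrac{\kappa-1}{1+c\Lambda}$. For all n, p and ϵ,*

$$F_n(\kappa_\epsilon)\ \le\ \inf_{M\ \epsilon\text{-DP}}\mathrm{Bias}(M)\ \le\ F_n(\kappa).$$

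*For $p=1$ the left inequality is an equality. The upper bounds use only synthetic records with $\|\tilde x\|\le1$ and $|\tilde y|\le1$.*

The proof uses two lemmas. The first turns any bounded estimator into a private table.

**Lemma 1.** *Let h be an $\mathbb R^p$-valued function of n records with $\|h\|\le R$, where $R\ge1$. There is an ϵ-DP synthesizer with $\beta_M=\mathbb Eh$ and $V_M\le16p^3R^2/\min(1,\epsilon)^2$. For every g it satisfies $\mathbb E\|\tilde\beta_g-\beta\|^2=\|\beta_M-\beta\|^2+V_M/g$.*

*Proof.* Let $r=\min(1,\epsilon)/(4pR)$. Release the p records $(re_j,\sigma_j)$, where, given the data, the $\sigma_j$ are independent signs with means $rh_j$. The privacy loss is at most $p\log\frac{1+rR}{1-rR}\le4prR\le\epsilon$. Since $A=r^2I$, the estimate $\tilde\beta_g$ is the average of g independent copies of $\sigma/r$. Each copy has mean $\mathbb Eh$ and squared norm $p/r^2$. □

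The second lemma reduces an arbitrary synthesizer to a sequence of $n+1$ numbers.

**Lemma 2.** *Let v be a unit vector, and let Q be a population under which $y=0$ and $x\perp v$. Suppose $\|A(Q)\|\le\gamma^2v^TA(Q)v$. Suppose also that $\|\beta_M-sv\|\le\alpha<1$ and $V_M\le V$ under*

$$P_{t,s}=(1-t)Q+t\,\delta_{(v,s)}$$

*for all $t\in[\lambda,\Lambda]$ and $s=\pm1$. Then there are reals $f_0,\dots,f_n$ with $f_0\ge1$ such that, for $t\in[\lambda,\Lambda]$ and $J\sim\mathrm{Bin}(n,t)$,*

$$|\mathbb Ef_J|\le\gamma\alpha(1+ct)^n, \tag{2}$$

$$(\mathbb Ef_J^2)^{1/2}\le\gamma(\alpha+\sqrt V)\,e^{4nt}\quad\text{if }\epsilon\le1. \tag{3}$$

*Proof.* Let $a=v^TA(Q)v$. If $a=0$, then $A(Q)=0$, and DP forces $\beta_M\equiv0$. This contradicts $\alpha<1$, so $a>0$.

Choose s with $sv^Tb(Q)\le0$ and write $P=P_{t,s}$. Let J count the input records equal to $(v,s)$. Let $A_j,b_j$ be the means of $A,b$ given $J=j$; they do not depend on t. Define

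$$f_j=v^T(A_jv-sb_j)/a,$$

so that $f_0\ge1$. Group privacy gives $A_j\preceq e^{j\epsilon}A(Q)$. Hence

$$\|A_jv\|\le(\|A_j\|\,v^TA_jv)^{1/2}\le e^{j\epsilon}\gamma a .$$

Since $\mathbb Ee^{J\epsilon}=(1+ct)^n$, we also have $\|A(P)v\|\le(1+ct)^n\gamma a$. Now write

$$s\,a\,f_J=v^TA_J(sv-\beta_M)-v^T(b_J-A_J\beta_M).$$

The first term is at most $e^{J\epsilon}\gamma a\alpha$ in absolute value, and the second has mean zero. This proves (2).

The second term is the conditional mean of $(A(P)v)^TA(P)^+(b-A\beta_M)$, so its $L^2$ norm is at most $\|A(P)v\|\sqrt V$. For $\epsilon\le1$, both $\mathbb Ee^{J\epsilon}$ and $(\mathbb Ee^{2J\epsilon})^{1/2}$ are at most $e^{4nt}$. This proves (3). □

*Proof of Theorem 1. Lower bound.* We may assume $\alpha=\mathrm{Bias}(M)<1$. Take $Q=\delta_{(0,0)}$ and let v be a top eigenvector of $A(Q)$. Then $P_{t,s}\in\mathcal P$ has $\beta=sv$, and Lemma 2 applies with $\gamma=1$.

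The function $f(t)=\mathbb Ef_J$ is a polynomial of degree at most n. Put $u=t/(1+ct)$. Because $t^j/(1+ct)^n=u^j(1-cu)^{n-j}$, the ratio $f(t)/(1+ct)^n$ is a polynomial of degree at most n in u. It is at least 1 at $u=0$, and by (2) it is bounded by α on $[u(\lambda),u(\Lambda)]$. Since $u(\Lambda)/u(\lambda)=\kappa_\epsilon$, inequality (1) gives $\alpha\ge F_n(\kappa_\epsilon)$.

*Upper bound.* For a polynomial $q(t)=\sum_{j<n}q_jt^j$, the statistic

$$h_q=\sum_{j<n}q_j\,(x_1x_1^T)\cdots(x_jx_j^T)\,x_ny_n$$

is bounded and has mean $q(\Sigma)\Sigma\beta$. Let ρ be the Chebyshev residual of $[\lambda,\Lambda]$, and choose q with $tq(t)=1-\rho(t)$. Lemma 1 gives $\beta_M=\beta-\rho(\Sigma)\beta$. Since β lies in the range of Σ, the bias is at most $F_n(\kappa)$.

*Equality for $p=1$.* Fix $0<\epsilon'<\epsilon$ and put $c'=e^{\epsilon'}-1$ and $u(t)=t/(1+c't)$. Let ρ be the Chebyshev residual of $[u(\lambda),u(\Lambda)]$. The expression $(1+c't)^n(1-\rho(u(t)))$ is a polynomial of degree at most n that vanishes at 0. Write it as $tq(t)$.

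Let $R=\sup|h_q|$ and $w=\prod_{i\le n}(1+c'x_i^2)$. Then $1\le w\le e^{n\epsilon'}$ and $\mathbb Ew=(1+c'\Sigma)^n$. For small $r,\pi>0$, release the single record $(r,\pm1)$ with probability $\pi(w\pm rh_q)/2$, and otherwise release the empty table.

Replacing one input record changes the first two probabilities by a factor of at most $e^{\epsilon'}\frac{1+rR}{1-rR}$, and the third by a factor of at most $(1-\pi e^{n\epsilon'})^{-1}$. The release is therefore ϵ-DP when r and π are small enough. Its limit is

$$\beta_M=\mathbb Eh_q/\mathbb Ew=(1-\rho(u(\Sigma)))\,\beta .$$

The bias is at most $F_n(\kappa_{\epsilon'})$. Let $\epsilon'\uparrow\epsilon$. □

Theorem 1 has three consequences.

- For $\epsilon\le1$, $\kappa\ge2$ and $\alpha\le1/4$, the least party size that permits bias α is $\Theta(\sqrt\kappa\log(1/\alpha))$, with absolute constants.
- As $\epsilon\to0$ or $\Lambda\to0$ with κ fixed, the two bounds meet in every dimension. Infinitely many parties of size n are then worth exactly n steps of Chebyshev iteration on the population normal equations.
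- A party can vary the weight of its table according to its data. Under DP, the most this can do is to reduce κ to $\kappa_\epsilon\ge e^{-\epsilon}\kappa$.

### B. Linear Regression: The Variance

Theorem 1 ignores how slowly the limit may be approached. The next result accounts for this.

**Theorem 2 (variance at a given bias).** *Let $\epsilon\le1$, $\kappa\ge2$, $\Lambda\le1/2$ and $0<\alpha\le1/4$. Put*

$$k=\sqrt\kappa\log(1/\alpha),\qquad G=\Big(1+\frac k{n\Lambda}\Big)^k .$$

*(a) Every ϵ-DP synthesizer with $\mathrm{Bias}(M)\le\alpha$ satisfies $1+\sqrt{V(M)}\ge\alpha\,G^{1/180}$.*

*(b) If $n\ge3k$, some ϵ-DP synthesizer has $\mathrm{Bias}(M)\le\alpha$ and $V(M)\le Cp^3G^{144}/(\epsilon\alpha\lambda)^2$, where C is absolute. Its mean squared error is at most $\alpha^2+V(M)/g$ for every g.*

*Proof of (a).* Write $V=V(M)$. Take f as in the lower bound of Theorem 1, and put $\psi(z)=f(z)e^{-4nz}$. Then $|\psi(0)|\ge1$, and $|\psi|\le\alpha$ on $[\lambda,\Lambda]$.

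For complex z and $t\in[\lambda,\Lambda]$, apply Cauchy–Schwarz to $f(z)=\sum_jf_j\binom njz^j(1-z)^{n-j}$:

$$|f(z)|\le(\mathbb Ef_J^2)^{1/2}\Big(\frac{|z|^2}t+\frac{|1-z|^2}{1-t}\Big)^{n/2}=(\mathbb Ef_J^2)^{1/2}\Big(1+\frac{|z-t|^2}{t(1-t)}\Big)^{n/2}.$$

By (3) and $t\le1/2$, we get $|\psi(z)|\le(\alpha+\sqrt V)e^{nB}$, where

$$B=\frac{|z-t|^2}t+4(t-\operatorname{Re}z)=6(|z|-\operatorname{Re}z)+\frac{(|z|-t)^2}t+4(t-|z|).$$

Consider the ellipses

$$z=\lambda+\tfrac{\Lambda-\lambda}2\big(1-\cosh(\eta+i\theta)\big),\qquad\theta\in\mathbb R.$$

The ellipse with $\eta=0$ is $[\lambda,\Lambda]$. The origin lies on the ellipse with $\eta_0=2\operatorname{artanh}\kappa^{-1/2}$, and $\eta_0\le3/\sqrt\kappa$.

Fix $\eta>\eta_0$ and put $\ell=(\Lambda-\lambda)\sinh^2(\eta/2)$, so that $\ell>\lambda$. On this ellipse $|z-\lambda|=\frac{\Lambda-\lambda}2(\cosh\eta-\cos\theta)$. Consequently

$$|z|\le\Lambda+\ell,\qquad|z|-\operatorname{Re}z\le|z-\lambda|-\operatorname{Re}(z-\lambda)\le2\ell .$$

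Let t be the point of $[\lambda,\Lambda]$ nearest to $|z|$. Then

$$B\le12\ell+\max(5\lambda,\ell^2/\Lambda)\le17\ell+\ell^2/\Lambda\le5\Lambda\sinh^2\eta .$$

Hadamard's three-circle theorem, in the variable $e^{\eta+i\theta}$, says that $\log\max_\theta|\psi|$ is convex in η. Therefore

$$0\le\Big(1-\frac{\eta_0}\eta\Big)\log\alpha+\frac{\eta_0}\eta\Big(\log(\alpha+\sqrt V)+5n\Lambda\sinh^2\eta\Big).$$

Rearranging gives

$$\log\frac{1+\sqrt V}\alpha\ \ge\ \frac{k\eta}3-5n\Lambda\sinh^2\eta . \tag{4}$$

This also holds for $0<\eta\le\eta_0$, since then $k\eta/3\le\log(1/\alpha)$.

Choose η with $\sinh2\eta=k/(15n\Lambda)$. Since $\sinh^2\eta\le\frac\eta2\sinh2\eta$, the right side of (4) is at least

$$\frac{k\eta}6\ \ge\ \frac k{12}\log\Big(1+\frac k{15n\Lambda}\Big)\ \ge\ \frac{\log G}{180}.$$

*Proof of (b).* Each party runs Chebyshev iteration with a fresh batch of records at every step. Let $K=\lceil\sqrt\kappa\log(4/\alpha)\rceil\le3k$, and form K disjoint batches of size $N=\lfloor n/K\rfloor\ge n/(2K)$. Define ν by $\cosh\nu=1+1/\kappa$, so that $\nu\ge\kappa^{-1/2}$. Put $\tau_j=\cosh j\nu$.

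Let $\hat m_j$ be the average of $x(\tau_jy-x^T\theta_j)$ over batch j, where

$$\theta_0=0,\qquad\theta_1=\hat m_0/\Lambda,\qquad\theta_{j+1}=2(\cosh\nu)\theta_j-\theta_{j-1}+2\hat m_j/\Lambda .$$

All these vectors lie almost surely in the range of Σ. Put $d_j=\tau_j\beta-\theta_j$ and $\xi_j=\hat m_j-\Sigma d_j$, and write $\|d\|_\Sigma^2=d^T\Sigma d$. The $\xi_j$ are martingale differences. Since $y-x^T\beta$ is orthogonal to x and has second moment at most 1,

$$\mathbb E\|\xi_j\|^2\le(\tau_j^2+\mathbb E\|d_j\|_\Sigma^2)/N. \tag{5}$$

Let $H=(\cosh\nu)I-\Sigma/\Lambda$. Then $d_0=\beta$, $d_1=Hd_0-\xi_0/\Lambda$ and $d_{j+1}=2Hd_j-d_{j-1}-2\xi_j/\Lambda$. Solving this recurrence,

$$d_j=T_j(H)\beta-\frac1\Lambda\sum_{i<j}\omega_iU_{j-i-1}(H)\xi_i, \tag{6}$$

where $\omega_0=1$ and $\omega_i=2$ for $i\ge1$.

An eigenvalue $t\in[\lambda,\Lambda]$ of Σ corresponds to the eigenvalue $\zeta=1-(t-\lambda)/\Lambda\in[0,1]$ of H. We have $(1-\zeta^2)U_{l-1}(\zeta)^2\le1$ and $|U_{l-1}(\zeta)|\le l$. Hence

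$$t\,U_{l-1}(\zeta)^2=\big(\Lambda(1-\zeta)+\lambda\big)U_{l-1}(\zeta)^2\le\Lambda+\lambda l^2\le\Lambda e^{2\nu l}. \tag{7}$$

Set $D_j=e^{-2\nu j}(\tau_j^2+\mathbb E\|d_j\|_\Sigma^2)$. The terms of (6) are orthogonal in $L^2$, so (5) and (7) give

$$D_j\le2+\frac4{\Lambda N}\sum_{i<j}D_i,\qquad\text{and so}\qquad D_K\le2\Big(1+\frac4{\Lambda N}\Big)^K\le2G^{72}.$$

The estimator $\hat\beta=\theta_K/\tau_K=\beta-d_K/\tau_K$ has bias at most $1/\tau_K\le\alpha/2$. Its second moment satisfies

$$\mathbb E\|\hat\beta\|^2\le2+8D_K/\lambda\le W:=18G^{72}/\lambda .$$

Replace $\hat\beta$ by 0 whenever its norm exceeds $R=2W/\alpha$. This moves its mean by at most $W/R=\alpha/2$. Lemma 1 completes the proof. □

For example, take $\Lambda=1/2$, $\alpha=1/4$ and $n\ge3k$. The best variance is then $\exp(\Theta(\kappa/n))$, up to factors polynomial in p, κ and $1/\epsilon$. So there are two thresholds. Accurate regression becomes possible at party sizes of order $\sqrt\kappa$, but the variance becomes polynomial in κ only at sizes of order $\kappa/\log\kappa$.

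The hard populations above have rank-one designs. The lower bounds do not depend on this.

**Corollary 1 (full-rank designs).** *Suppose $2p\lambda\le1$, $\kappa\ge2$ and $\Lambda\le1/2$. Restrict the suprema defining $\mathrm{Bias}(M)$ and $V(M)$ to nonsingular Σ. The lower bounds of Theorems 1 and 2 remain true with $\mathrm{Bias}(M)$ and $\sqrt{V(M)}$ multiplied by $\gamma=\sqrt p\,(1+2c\lambda)^n$.*

*Proof.* If Q and Q′ are at total variation distance τ, then $A(Q')\preceq(1+c\tau)^nA(Q)$. To see this, change the law of one record at a time. As a function of that record, the conditional mean of $v^TAv$ varies by at most c times its minimum.

Let $Q_*$ put mass 2λ on each $(e_j,0)$ and the remaining mass on $(0,0)$. Let i maximize $A(Q_*)_{ii}$. Obtain Q by moving the mass at $(e_i,0)$ to $(0,0)$. Then

$$\|A(Q)\|\le(1+2c\lambda)^np\,A(Q_*)_{ii}\le\gamma^2A(Q)_{ii}.$$

With $v=e_i$, the population $P_{t,s}$ has $\beta=sv$. Its eigenvalues are t and $2\lambda(1-t)$, all in $[\lambda,\Lambda]$. Apply Lemma 2 and continue as before. □

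### C. Kernel Regression

The Box-kernel estimate at a point averages the responses whose predictors fall in a window around that point.

**Corollary 2 (error floor of the Box kernel).** *Consider populations with $|y|\le1$ that give a fixed window probability at least $\lambda<1$. Allow real-valued synthetic responses. The infimum over ϵ-DP synthesizers of the worst-case limiting error for the mean response in the window is*

$$1\Big/\,T_n\Big(1+\frac{2e^\epsilon\lambda}{1-\lambda}\Big).$$

*Proof.* The estimate is least squares on the indicator of the window, so we use Theorem 1 with $p=\Lambda=1$. Its hard populations have $x\in\{0,1\}$. In its optimal construction, replace $(r,\pm1)$ by a record inside the window with response $\pm1/r$. □

At a fixed budget, windows of probability $o(n^{-2})$ are thus useless in the worst case, however many parties join.

### D. Generalized Linear Models and Other M-Estimators

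**Corollary 3 (logistic regression).** *Let $\mu(z)=1/(1+e^{-z})$. Let M be ϵ-DP with finite expected output size, $\|\tilde x\|\le1$ and $\tilde y\in\{0,1\}$. Write $S(\theta)=\sum\tilde x(\tilde y-\mu(\tilde x^T\theta))$. Suppose $\mathbb ES$ has a root within α of β for every logistic population with $\|\beta\|\le1$ whose design is allowed in $\mathcal P$. Then $\alpha\ge0.9F_n(\kappa_\epsilon)$.*

*Proof.* Let Q have $x=0$ and a fair binary response. Let v be a top eigenvector of $A(Q)$, with eigenvalue a. We assume $a>0$; otherwise every $\tilde x$ is zero and no fit is defined. Let $P_{t,s}$ be the logistic population with $\beta=sv$ in which $x=v$ with probability t and $x=0$ otherwise. Put

$$f(t)=v^T\big(\mathbb E_{t,-1}S(-v)-\mathbb E_{t,1}S(v)\big)/a .$$

For $|z|\le1$ we have $z(\mu(z)-\mu(-z))\ge z^2\tanh\frac12$, so $f(0)\ge\tanh\frac12$. Since $0\le\mu'\le1/4$, the map $\mathbb E_{t,s}S$ is Lipschitz with constant $\|A(P_{t,s})\|/4\le a(1+ct)^n/4$. Hence $|f(t)|\le\alpha(1+ct)^n/2$ on $[\lambda,\Lambda]$. As in Theorem 1, $\alpha\ge2\tanh(\frac12)F_n(\kappa_\epsilon)$. □

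One might hope that regularization or a different loss would remove the floor. We now show that it cannot. Let real and synthetic records take values in the same finite set of cells, such as histogram bins. Populations then form a simplex, whose open faces consist of the populations with a given support.

**Definition 2 (stable statistic).** A statistic Γ with values in $\mathbb R^p$ is *stable* if its domain is a union of open faces and, on each of them, Γ is continuous and has convex level sets.

The unique minimizer of an expected loss always has convex level sets, an observation due to Osband (see [14]). Thus linear, logistic and Poisson regression are stable on the faces where their fits exist and are unique. So is the minimizer of any finite convex loss with a fixed ridge penalty.

**Theorem 3 (no stable statistic is consistent).** *Let Γ be stable. Let M be an ϵ-DP synthesizer with finite expected output size, for any n and ϵ. Suppose that, for every P in the domain of Γ, the value of Γ on the merged table tends to Γ(P) in probability as $g\to\infty$. Then Γ is constant.*

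*Proof.* Let Φ(P) be the expected vector of synthetic cell counts. It extends to a homogeneous polynomial map of degree n. By DP, the support of Φ(P) is the same for every P.

The merged table eventually has exactly that support, and its empirical distribution tends to Φ(P), normalized. So the corresponding open face lies in the domain. Extending Γ by scale invariance, we get $\Gamma\circ\Phi=\Gamma$. It suffices to prove that Γ is constant on this face. Discard the other cells, and let O be the open positive orthant. Then Φ maps every nonzero nonnegative vector into O.

Call a linear subspace K *invariant* if $\Phi(K)\subseteq K$. The invariant subspaces of a given dimension form a compact subset of the Grassmannian. We have the following fact.

> (∗) Among the invariant subspaces of a given dimension, those meeting O form an open and closed set.

Openness is clear. A limit of such subspaces is invariant and contains a nonzero nonnegative vector x, so it contains $\Phi(x)\in O$.

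Suppose Γ is not constant. Let W be an invariant subspace of least dimension such that Γ is not constant on $W\cap O$. Then Γ is constant on $K\cap O$ for every invariant $K\subsetneq W$.

*Step 1: a rational family of invariant subspaces.* Let K(x) be the smallest invariant subspace containing $x\in W$. Let $\mathcal F$ be the smallest vector space of polynomial maps $W\to W$ that contains the identity and is closed under $\phi\mapsto\Phi\circ\phi$. Then $K(x)=\{\phi(x):\phi\in\mathcal F\}$.

Put $d=\max_x\dim K(x)$, and choose $\phi_1,\dots,\phi_d\in\mathcal F$ that are linearly independent at some point. Let $\Delta(x)$ be their Gram determinant, and let $U=\{x\in W:\Delta(x)\ne0\}$. On U, the orthogonal projector $\Pi(x)$ onto K(x) is a rational function with denominator Δ.

We claim that K(x) meets O for every $x\in U$, including those with negative coordinates. Join x to a point of $U\cap O$ by a line. Along this line Π is a bounded rational function of one variable, so it extends continuously across the finitely many zeros of Δ. This gives a continuous path of d-dimensional invariant subspaces, and (∗) proves the claim.

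*Step 2: a level set that is a linear section.* Choose two points of $U\cap O$ with different values of Γ. The segment between them carries uncountably many values, and only finitely many of its points lie outside U. Only countably many level sets can have interior in W. Hence some $x_0\in U\cap O$ has a level set $E\subset W\cap O$ with empty interior.

Since E is a convex cone, its span L is a proper subspace of W, and E has interior in L. Since Φ is polynomial and $\Phi(E)\subseteq E$, the subspace L is invariant. It follows that $E=L\cap O$ and $d\le\dim L<\dim W$. We also have:

> (∗∗) An invariant subspace $K\subsetneq W$ that meets $L\cap O$ is contained in L.

Indeed, Γ is constant on $K\cap O$, so this set lies in E, and it spans K.

*Step 3: a bounded rational map.* Let $\mathcal K$ be the set of orthogonal projectors onto the d-dimensional invariant subspaces of W that meet O. It is compact by (∗). Near each of its points, some fixed vector q satisfies $\Pi q\in O$. A partition of unity gives a continuous function $q(\Pi)$ with $\Pi q(\Pi)\in O$ on all of $\mathcal K$. By the Stone–Weierstrass theorem, we may take q to be a polynomial. Put $\sigma(\Pi)=\Pi q(\Pi)$.

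Write $W=L\oplus N$, and let π be the projection onto N along L. Define

$$f(w)=\pi\,\sigma(\Pi(x_0+w)),\qquad w\in N,\quad x_0+w\in U .$$

This is a rational map from N to itself. It is bounded, because $\Pi(x_0+w)\in\mathcal K$ by Step 1.

If $f(w_i)\to0$, then $w_i\to0$. To see this, pass to any subsequence along which $\Pi(x_0+w_i)$ converges to some $\Pi\in\mathcal K$. Then $\sigma(\Pi)\in L\cap O$, so the range of Π lies in L by (∗∗). The unit vectors in the directions of $x_0+w_i$ therefore approach L. Applying π gives $\|w_i\|/\|x_0+w_i\|\to0$, which forces $w_i\to0$.

For small $w\ne0$, both $x_0+w$ and $\sigma(\Pi(x_0+w))$ lie in the convex set $K(x_0+w)\cap O$. By (∗∗) this set misses L. So the straight-line homotopy from w to f(w) avoids 0, and f has Brouwer degree 1 on a small ball about the origin. Together with Sard's theorem, these two facts show that almost every small $y\in N$ has an odd number of real preimages.

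*Step 4: parity.* The image of f has interior, so its complexification is a dominant rational map between spaces of equal dimension. For such a map, all values outside a proper algebraic subset have the same finite number of preimages [15, Prop. 7.16]. For real y, the nonreal preimages come in conjugate pairs. Hence the number of real preimages has the same parity for almost every real y.

That number is odd for almost every small y. It is zero for large y, because f is bounded. This contradiction proves the theorem. □

Continuity cannot be dropped. Let the cells be $\mathcal X\times\{0,1\}$, and let each party release one record by randomized response. The merged population is $(1-\eta)\,\mathrm{Uniform}+\eta P$ for some $\eta>0$. Every classifier has error 1/2 under the uniform law, so the ranking of classifiers is unchanged, as it is under symmetric label noise [16]. Minimizing misclassification over any class, such as trees of a given depth, is therefore consistent even with $n=1$.

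## IV. Numerical Illustration

Table I evaluates the exact formula of Corollary 2. The same values give the floor for a single binary predictor whose prevalence is at least λ.

TABLE I. SMALLEST WORST-CASE ERROR WITH INFINITELY MANY PARTIES

| λ | ϵ | n = 5 | n = 10 | n = 20 | n = 50 |
|---|---|---|---|---|---|
| 0.01 | → 0 | 0.65 | 0.26 | 0.036 | 8.8×10⁻⁵ |
| 0.01 | 1 | 0.37 | 0.074 | 0.0027 | 1.4×10⁻⁷ |
| 0.001 | 1 | 0.88 | 0.63 | 0.24 | 0.011 |

The floor starts to fall when n is of order $\lambda^{-1/2}$. This is well before $n=1/\lambda$, the size at which a party expects to see a single case.

## V. Summary and Discussion

Adding parties cannot make up for their size when private synthetic tables are analyzed as real data. For least squares, the party size acts as the degree of a Chebyshev polynomial, and for ϵ ≤ 1 the budget changes the required size only by a constant factor. Near that size, for ill-conditioned designs, the variance is exponentially large. On a finite domain, some limiting error is unavoidable for every nonconstant continuous M-estimator.

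The results have three limits of scope. First, the lower bounds fix the synthesizer and then let parties join; they do not cover synthesizers redesigned for each g. Second, they require pure DP. Under (ϵ,δ)-DP a party may publish its raw table with probability δ, as in the name-and-shame mechanism discussed in [7], and the floor disappears. Third, our optimal synthesizers are built to show that the bounds are tight, and their records do not resemble real ones.

The exact floor for $p>1$ at fixed ϵ, the sharp constant in the exponent of Theorem 2, and a matching upper bound for logistic regression remain open.
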